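# Parametric-Rate Deconvolution of Finite Gaussian Mixtures with a Variance Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution is ill posed over smoothness classes, and the parameters of overlapping Gaussian components can be estimated only slowly. We show that the latent density of a finite Gaussian mixture can nevertheless be recovered at the parametric rate. Suppose that the latent law on $\mathbb R^d$ has at most $K$ Gaussian components, each with covariance at least $\tau^2I$, and that the known error law has Poincaré constant at most $\sigma^2$. Then the latent $L^1$ error of every $K$-component fit is at most a constant times its observed $L^1$ error. The constant depends only on $K$ and $\sigma/\tau$. No separation, weight bound or upper parameter bound is needed, and the fit needs no variance floor. For fixed $K$ and $\sigma/\tau$, the minimax risk has exact order $\min(1,d/\sqrt n)$. For univariate Gaussian error, with the floor imposed on both mixtures, the best stability constant has exact order $(1+2\sigma^2/\tau^2)^{2K-1}/\sqrt K$ at fixed $\sigma/\tau$. In that setting the large-sample minimax constant is determined within a factor of order $\sqrt K$.

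## 1. Introduction

Let $X_1,\dots,X_n$ be independent draws from a latent law $f_0$ on $\mathbb R^d$, and suppose that the data are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are independent of one another and of the latent variables, and $\varepsilon_i$ has a known law $\nu_i$. The aim is to recover $f_0$ in $L^1$. Over classical smoothness classes, the attainable rate depends on the Fourier decay of the error, and it is logarithmic for Gaussian error (Carroll and Hall, 1988; Fan, 1991).

A common remedy is to fit a Gaussian mixture by maximizing the convolution likelihood. This is the extreme deconvolution method of Bovy, Hogg and Roweis (2011), and it is the first stage of the procedure of Di Marzio, Fensore, Passamonti and Pulcini (2026). The latter authors analyze two regimes.

- At a fixed regular mixture of known order, their estimator is root-$n$ consistent.
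- On a Gaussian-smoothed class, with $\mathcal N(0,\sigma^2)$ error and fitted scales at least $\tau$, a Hölder-type inverse inequality gives the rate $n^{-\vartheta/3}$ up to logarithms, where $\vartheta=\tau^2/(\tau^2+\sigma^2)$.

They ask whether the scale floor can be weakened without losing stability. Kim and Sen (2026) obtain polynomial rates with optimal leading exponent on Gaussian-smoothed classes, and they note that theory for extreme deconvolution is limited.

These results leave open the uniform difficulty of the model that is actually fitted, in which components may overlap or carry very small weights. Estimating the parameters first does not settle the question. With two components and no measurement error, the parameter rate is already $n^{-1/12}$ (Hardt and Price, 2015). Recent results for general order appear in arXiv:2612.46005 and arXiv:2612.49006.

The closest work concerns direct observations. Ashtiani et al. (2020) obtain the density rate $d\sqrt{K/n}$ up to logarithms. Doss, Wu, Yang and Zhou (2023) show that Hellinger distance is equivalent to a moment-tensor distance for location mixtures with bounded means and known covariance. This implies Lipschitz stability in Hellinger distance for that subclass under Gaussian error. For unequal covariances, Liu and Moitra (2022) compare total variation with low-order Hermite moments, up to logarithmic factors, when the components are well conditioned and not far apart. We use their generating-function viewpoint.

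The first result of this paper is a Lipschitz inverse inequality for arbitrary means, weights and covariances, subject to a covariance floor on the true mixture only. Its constant is free of the dimension, and its only condition on the error is a Poincaré inequality. Thus, at fixed order and fixed $\sigma/\tau$, measurement error changes the minimax risk by at most a constant factor. The inequality also shows that the floor can be removed from the estimator of Di Marzio et al. when the truth is a finite mixture.

The second result identifies the price of the number of components under univariate Gaussian error. Up to constants, the worst case occurs when all components coalesce. Asymptotically, each additional component multiplies the stability constant by $(1+2\sigma^2/\tau^2)^2$.

Section 2 defines the classes and estimators. Section 3 gives the fixed-order theory, Section 4 the explicit constants, and Section 5 the limitations. All proofs are in the Supporting Information that follows.

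## 2. Mixture classes and estimators

We identify a law with its density when it has one. The symbol $\|\cdot\|_1$ denotes the total variation norm of a signed measure, and $G_s=\mathcal N(0,sI)$. Let
$$\mathcal F_K=\Big\{\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k):\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \mu_k\in\mathbb R^d,\ \Sigma_k\succeq0\Big\}.$$
Singular components are allowed in $\mathcal F_K$. For $\tau>0$, let $\mathcal F_{K,\tau}$ be the subclass in which every $\Sigma_k\succeq\tau^2I$.

**Assumption 1 (Poincaré errors).** For a known $\sigma>0$, each error law $\nu$ satisfies $\operatorname{Var}_\nu F\le\sigma^2\int|\nabla F|^2d\nu$ for all locally Lipschitz $F$.

The assumption holds for $\mathcal N(0,S)$ with $S\preceq\sigma^2I$. It also holds for independent Laplace coordinates of scale at most $\sigma/2$, and for independent uniform coordinates on intervals of length at most $\pi\sigma$. In particular, the characteristic function may vanish. The assumption implies that all moments are finite.

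We study two estimators. The first, for $d=1$, is the penalized likelihood estimator
$$(\widehat K,\widehat f)\in\operatorname*{arg\,max}_{K\le n,\ f\in\mathcal F_K}\Big\{\sum_{i=1}^n\log(f*\nu)(Y_i)-\frac{3K-1}{2}\,a_n\log n\Big\}, \tag{2}$$
where $a_n\to\infty$, and the means and standard deviations are at most $n$ in absolute value. The iterated-log BIC of Di Marzio et al. has this form, with $a_n$ a triple logarithm. We impose no lower bound on scales or weights.

The second is a minimum-distance estimator in the manner of Yatracos (1985). Choose units so that $\sigma=1$, put $m=2K$, and let $N=N(m)$ be the integer in Lemma S1. For a polynomial $P$, let $T_\nu P$ be the unique polynomial satisfying
$$\mathbb E\,(T_\nu P)(x+\varepsilon)=P(x),\qquad \varepsilon\sim\nu .$$
It exists because averaging over $\varepsilon$ is the identity plus a map that lowers degree. With $H_k$ the multi-index Hermite polynomials for $G_1$, define
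$$P_\omega(x)=\sum_{|k|<N}\frac{H_k(Wx+b)}{k!}\sum_{j=1}^ma_j\int H_k(Wz+b)\,d\mathcal N(\mu_j,\Sigma_j)(z).$$
Here $\omega=(W,b,(a_j,\mu_j,\Sigma_j)_{j\le m})$, where $W$ is a $d\times d$ matrix, $b\in\mathbb R^d$ and $a_j\in\mathbb R$. Let $\Psi$ consist of the functions
$$\psi(\nu,y)=\mathbf 1\Big\{\min_{i\le m}\max_{j\le m}T_\nu q_{ij}(y)\le0\Big\}\operatorname{clip}\{T_\nu P_\omega(y)\}, \tag{3}$$
where the $q_{ij}$ are polynomials of degree at most two and clip is projection onto $[-1,1]$. The indicator selects a group of nearby components, and the second factor is a bounded moment statistic for that group. Set
$$D_n(f)=\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\Big\{\int\psi(\nu_i,Y_i+z)\,dG_1(z)-\int\psi(\nu_i,\cdot)\,d(f*G_1*\nu_i)\Big\}\Big|.$$
The estimator $\widetilde f$ minimizes $D_n$ over $\mathcal F_K$ to within $1/n$. It does not use $\tau$. Expectations are outer expectations where necessary.

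## 3. Fixed-order theory

### 3.1. Inverse stability

**Theorem 1 (Dimension-free Lipschitz stability).** *For every $K$ there is a constant $C_K$ with the following property. For every $d$, every $\nu$ satisfying Assumption 1, every $f_0\in\mathcal F_{K,\tau}$ and every $f\in\mathcal F_K$,*
$$\|f-f_0\|_1\le(2+\sigma^2/\tau^2)^{C_K}\,\|f*\nu-f_0*\nu\|_1 .$$

*Proof.* See Section S1. ∎

Convolution contracts $L^1$, so the latent and observed distances are equivalent.

**Remark 1.** Assumption 1 cannot be replaced by a subgaussian bound. Let $\varepsilon=\sqrt V Z$, with $V$ uniform on $[0,1]$ and $Z\sim G_1$ independent. The latent laws $G_1$ and $G_{1+h}$ give observed laws at distance at most $2h$. For $h=d^{-1/4}$, their latent distance tends to $2$ as $d\to\infty$. The floor on $f_0$ and the bound on the order are also necessary, by Theorem 3.

The theorem follows from a statement about signed sums. For a nonsingular Gaussian law $\gamma$, let $B_\gamma$ be the second-moment matrix of $(X,1)$, where $X\sim\gamma$. Put
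$$\delta(\gamma,\gamma')=\|\log(B_\gamma^{-1/2}B_{\gamma'}B_\gamma^{-1/2})\|_F .$$
This is an affine-invariant metric (Calvo and Oller, 1990; Bhatia, 2007, Chapter 6). For $u=\sum_ja_j\gamma_j$ and a set $S$ of indices, write $u_S=\sum_{j\in S}a_j\gamma_j$.

**Proposition 1 (Bounded test functions).** *Let $u=\sum_{j=1}^ma_j\gamma_j$, where the $a_j$ are real and each $\gamma_j$ is Gaussian with covariance at least $I$. There are constants $c>0$, depending only on $m$, and $C_\eta$, depending only on $(m,\eta)$, such that:*

*(i) Some $\psi\in\Psi$ satisfies $\int\psi(\nu,\cdot)\,d(u*\nu)\ge c\|u\|_1$ for every $\nu$ with Poincaré constant at most one.*

*(ii) If $\delta(\gamma_i,\gamma_j)\ge\eta>0$ for all $i\in S$ and $j\notin S$, then $\|u_S\|_1\le C_\eta\|u\|_1$.*

*Proof.* See Section S1. ∎

### 3.2. Latent-density rates

**Theorem 2 (Oracle inequality and minimax rate).** *Suppose that $\nu_1,\dots,\nu_n$ satisfy Assumption 1. There is a constant $C_K$ such that, for every latent law $f_0$ and every $\tau>0$,*
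$$\mathbb E\|\widetilde f-f_0\|_1\le(2+\sigma^2/\tau^2)^{C_K}\Big\{\inf_{f\in\mathcal F_{K,\tau}}\|f-f_0\|_1+\frac d{\sqrt n}\Big\}.$$
*The minimax $L^1$ risk over $\mathcal F_{K,\tau}$ is of order $\min(1,d/\sqrt n)$, with constants depending only on $K$ and $\sigma/\tau$.*

*Proof.* See Section S1. ∎

The error laws may differ between observations, as they do in extreme deconvolution. Theorem 1 also applies to the likelihood estimator.

**Corollary 1 (Penalized likelihood without a floor).** *Let $d=1$, and let the errors have a common Gaussian or Laplace law. Fix $K_0$ and $\tau>0$. There is a constant $C$ such that, with probability tending to one, the estimator (2) satisfies*
$$\widehat K\le K_0,\qquad\|\widehat f-f_0\|_1\le C\,(a_n\log n/n)^{1/2}.$$
*The convergence is uniform over all $f_0\in\mathcal F_{K_0,\tau}$ whose means and standard deviations are at most $n$ in absolute value.*

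*Proof.* See Section S1. ∎

**Remark 2.** The same rates hold for the fitted posterior laws $q_f(\cdot\mid y)$ of $X$ given $Y=y$. The joint laws of $(X,Y)$ under $f$ and $f_0$ are at distance $\|f-f_0\|_1$. The triangle inequality therefore gives
$$\int\|q_f(\cdot\mid y)-q_{f_0}(\cdot\mid y)\|_1\,d(f_0*\nu)(y)\le2\|f-f_0\|_1 .$$

## 4. Explicit constants under Gaussian error

In this section $d=1$, the $\mathcal N(0,t)$ density is denoted by $\phi_t$, and the error density is $\phi_{\sigma^2}$. Put
$$\lambda=1+\frac{2\sigma^2}{\tau^2},\qquad \Lambda_K=\sup_{f\ne f'\in\mathcal F_{K,\tau}}\frac{\|f-f'\|_1}{\|(f-f')*\phi_{\sigma^2}\|_1}.$$

### 4.1. Decomposition without cancellation

A nonzero linear combination of $m$ Gaussian densities with distinct variances has at most $2m-2$ real zeros (Kalai, Moitra and Valiant, 2010). By continuity, every combination of $m$ Gaussian densities has at most $2m-2$ sign changes. The next result turns such a count into norm inequalities.

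**Proposition 2 (Sign-preserving decomposition).** *Let $w$ be a finitely supported signed measure whose ordered masses change sign at most $M$ times, and let $v=\phi_t*w$. There are finitely many real polynomials $p_l$ of degree at most $M$, and compactly supported finite positive measures $Q_l$, such that*
$$v=\sum_lp_l\cdot(\phi_t*Q_l),\qquad |v|=\sum_l|p_l|\cdot(\phi_t*Q_l).$$

*Proof.* See Section S1. ∎

Because no cancellation occurs, it suffices to prove an inverse inequality for a polynomial times one Gaussian density. For related inequalities with equal variances, see Erdélyi (2006). Sign counts under the heat flow are also used for Gaussian approximation in arXiv:2612.31705.

### 4.2. The cost of the mixture order

In the next two theorems, $c>0$ is absolute and $C$ depends only on a positive lower bound for $\sigma/\tau$.

**Theorem 3 (Exact order of the stability constant).** *For every $K\ge1$,*
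$$c\,\frac{\lambda^{2K-1}}{\sqrt K}\le\Lambda_K\le C\,\frac{\lambda^{2K-1}}{\sqrt K}.$$

*Proof.* See Section S1. ∎

**Theorem 4 (Minimax constant).** *Let $R_n(K)$ be the minimax $L^1$ risk over $\mathcal F_{K,\tau}$. Then $R_n(K)\le C\lambda^{2K-1}/\sqrt n$ for all $n$ and $K$. For every $K\ge2$,*
$$\liminf_{n\to\infty}\sqrt n\,R_n(K)\ge c\,\frac{\lambda^{2K-3}}{\sqrt K}.$$

*Proof.* See Section S1. ∎

Fix $\sigma/\tau$. As the target error $\eta$ tends to zero, the required sample size is $\lambda^{4K}/\eta^2$ within a factor of order $K$. The risk is at most $n^{-1/2+o(1)}$ whenever $K=o(\log n)$.

## 5. Extensions and open problems

The constant $C_K$ in Theorems 1 and 2 is not explicit, because it comes from the Hilbert basis theorem and a compactness argument. Theorem 3 shows that the exponent in Theorem 1 is at least $2K-1$. We do not know whether this power of $\sigma^2/\tau^2$ suffices in every dimension. Theorem 4 leaves a gap of order $\sqrt K$.

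Both estimators require global optimization, and we make no claim of efficient computation. Corollary 1 removes the fitted scale floor for finite-mixture truths only. It does not cover the whole Gaussian-smoothed class of Di Marzio et al. Unknown error laws and missing coordinates are also outside the present results.

# Supporting Information

## S1. Proofs of the main results

For $r>0$, the *$r$-clusters* of $\gamma_1,\dots,\gamma_m$ are the connected components of the graph that joins $i$ and $j$ when $\delta(\gamma_i,\gamma_j)\le r$. Each has diameter at most $mr$, and different clusters are more than $r$ apart. For a Gaussian law $\gamma$, write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, and define
$$\mathcal J_\gamma(u)=\sup\Big\{\int P\,du:\ \deg P<N,\ \|P\|_\gamma\le1\Big\}.$$
In the proofs of Proposition 1 and Theorems 1 and 2, and in Section S2, constants depend only on $m$ and on displayed subscripts.

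**Proof of Proposition 1.** Suppose first that the indices are partitioned into groups of diameter at most $R$, and that different groups are more than $R^*(\zeta)$ apart, with $R^*$ as in Lemma S4. We choose $\zeta=\zeta(R)$ below.

In each group $A$, select a component $\gamma_A$. Let the group $A_0$ maximize $\mathcal J_{\gamma_A}(u_A)$, and call the maximum $\mathcal J$. Apply Lemma S2(c) to $x\mapsto\mathbb E|F(x+\varepsilon)|$ and use Jensen's inequality. For every group $A$ and every measurable $F$, this gives
$$\int|F|\,d(|u_A|*\nu)\le C_R\,\mathcal J\max_{j\in A}\|F\|_{L^2(\gamma_j*\nu)}. \tag{S1}$$
In particular, $\|u\|_1\le mC_R\mathcal J$. We may assume that $\mathcal J>0$.

Let $P$ attain the supremum defining $\mathcal J$. It is a multiple of the truncated Hermite series of $u_{A_0}$ relative to $\gamma_{A_0}$, so every multiple of $P$ has the form $P_\omega$. Put $Q=T_\nu P$. Then
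$$\int Q\,d(u_{A_0}*\nu)=\mathcal J,\qquad\|Q\|_{L^4(\gamma_i*\nu)}\le C_R\quad(i\in A_0),$$
where the bound follows from Lemmas S2(a) and S3.

For $i\in A_0$ and $j\notin A_0$, take $q_{ij}$ from Lemma S4. Put $q_{ij}=-1$ when $i,j\in A_0$, and $q_{ij}=1$ when $i\notin A_0$. The set $B=\{\min_i\max_jT_\nu q_{ij}\le0\}$ satisfies
$$(\gamma_i*\nu)(B^c)\le m\zeta\quad(i\in A_0),\qquad(\gamma_j*\nu)(B)\le m\zeta\quad(j\notin A_0).$$
For $L>0$, let $\psi=\mathbf 1_B\operatorname{clip}(Q/L)$. Its parameters in (3) do not depend on $\nu$. We have
$$|Q-L\psi|\le Q^2/L+L\mathbf 1_{B^c},\qquad|L\psi|\le L\mathbf 1_B .$$
Use the first bound in (S1) for $A_0$, and the second for the other groups. The result is
$$\Big|L\int\psi\,d(u*\nu)-\mathcal J\Big|\le C_R\,\mathcal J\,(L^{-1}+L\sqrt\zeta).$$
Choose $L=L(R)$, and then $\zeta=\zeta(R)$, so that the right side is at most $\mathcal J/2$. Then
$$\int\psi\,d(u*\nu)\ge\mathcal J/(2L)\ge c_R\|u\|_1 . \tag{S2}$$

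It remains to find such a partition with $R$ bounded in terms of $m$. Put $r_1=1$ and $r_{k+1}=\max\{r_k,R^*(\zeta(mr_k))\}$. The partitions into $r_k$-clusters become coarser as $k$ increases. Hence those for $r_k$ and $r_{k+1}$ coincide for some $k\le m$. That partition has the required properties with $R=mr_k$, which proves (i).

For (ii), parts (b) and (c) of Lemma S2 give $\|u_{S\cap A}\|_1\le C_\eta\mathcal J$ for every group $A$. The first inequality in (S2) gives $\mathcal J\le2L\|u\|_1$. Summing over the groups completes the proof. ∎

**Proof of Theorem 1.** Write $u=f-f_0$ as a sum of $m=2K$ terms. After rescaling, Proposition 1(i) with Gaussian error gives
$$\|w\|_1\le c^{-1}\|w*G_s\|_1 \tag{S3}$$
for every signed sum $w$ of at most $m$ Gaussians with covariances at least $sI$.

We first show that
$$\|u\|_1\le C\|u*G_{\tau^2}\|_1. \tag{S4}$$
Rescale so that $\tau=1$. Form the $\eta$-clusters of the smoothed components $\mathcal N(\mu_j,\Sigma_j+I)$, where $e^{-m\eta}=3/4$. There are two kinds of cluster $S$.

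- If $S$ contains no component of $f_0$, then $u_S\ge0$. Hence $\|u_S\|_1=\|u_S*G_1\|_1$.
- If $S$ contains a component of $f_0$, then (S8) gives $\Sigma_j+I\succeq\frac32I$ for all $j\in S$. Two applications of (S3) with $s=1/2$ give $\|u_S\|_1\le c^{-2}\|u_S*G_1\|_1$.

In both cases $\|u_S*G_1\|_1\le C\|u*G_1\|_1$, by Proposition 1(ii). Summing over the clusters proves (S4).

Let $k\ge0$ be the least integer with $2^k\tau^2\ge\sigma^2$. Apply (S3) to $u*G_s$ for $s=\tau^2,2\tau^2,\dots,2^{k-1}\tau^2$. Since convolution contracts $L^1$,
$$\|u\|_1\le Cc^{-k}\|u*G_{2^k\tau^2}\|_1\le(2+\sigma^2/\tau^2)^{C}\|u*G_{\sigma^2}\|_1 . \tag{S5}$$
Finally, Proposition 1(i) at scale $\sigma$ gives $c\|u*G_{\sigma^2}\|_1\le\|u*G_{\sigma^2}*\nu\|_1\le\|u*\nu\|_1$. ∎

**Proof of Theorem 2.** Take $\sigma=1$ and $f\in\mathcal F_{K,\tau}$. The test function in Proposition 1(i) works for all the $\nu_i$ at once, and $|\psi|\le1$. Therefore
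$$c\|(\widetilde f-f)*G_1\|_1\le D_n(\widetilde f)+D_n(f)\le2D_n(f_0)+2\|f-f_0\|_1+1/n .$$
By (S5), the oracle inequality follows once we show that $\mathbb ED_n(f_0)\le Cd/\sqrt n$.

The class $\Psi$ has $p\le Cd^2$ real parameters. For fixed $(\nu,y,t)$, the event $t<\psi(\nu,y)$ is determined by the signs of $m^2+1$ polynomials in these parameters, each of degree at most $3N$. By Warren's bound, $s\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDs/p)^p$ sign patterns (Goldberg and Jerrum, 1995). Thus $\Psi$ has VC-subgraph dimension at most $Cd^2$.

Jensen's inequality bounds $\mathbb ED_n(f_0)$ by the expected empirical supremum over $\Psi$ at the independent points $(\nu_i,Y_i+Z_i)$, where $Z_i\sim G_1$. Symmetrization and the entropy integral bound this by $Cd/\sqrt n$ (van der Vaart and Wellner, 1996, Sections 2.3 and 2.6). Neither step requires identical distributions.

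For the lower bound, data from (1) can be simulated from $X_1,\dots,X_n$. Estimating one Gaussian law from direct observations has minimax risk at least $c\min(1,d/\sqrt n)$ (Devroye, Mehrabian and Reddad, 2020). That bound is proved on a finite family of nonsingular Gaussians, and a dilation places the family in $\mathcal F_{1,\tau}$. ∎

**Proof of Corollary 1.** The error density is bounded and Lipschitz. An observed $K$-component density is therefore $CK$-Lipschitz in its weights, means and standard deviations, in supremum norms. On $|y|>n^3$, all admissible observed densities are bounded by $Ce^{-c|y|/n}$.

For large $n$, a parameter grid of mesh $n^{-7}$ thus gives a set of at most $n^{C_1K}$ functions with the following property. Every admissible observed density $g$ of order $K$ satisfies $g\le U$ and $\int U\le1+n^{-2}$ for some member $U$ of the set.

Let $g_0=f_0*\nu$. Then $\mathbb E\prod_i(U/g_0)(Y_i)\le e$. By Markov's inequality, outside an event of probability at most $e\sum_{K\ge1}n^{-K}$, every order-$K$ log-likelihood ratio against $g_0$ is at most $(C_1+1)K\log n$. For large $n$ and all $K>K_0$, this is less than the extra penalty $\frac32(K-K_0)a_n\log n$. Hence $\widehat K\le K_0$.

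The log-likelihood ratio of the selected fit is at least $-\frac32K_0a_n\log n$. If $\|g-g_0\|_1\ge r$, then
$$\int\sqrt{Ug_0}\le\int\sqrt{gg_0}+1/n\le1-r^2/8+1/n .$$
Apply Markov's inequality to $\prod_i(U/g_0)^{1/2}(Y_i)$. The probability of selecting such a $g$ with order at most $K_0$ is bounded by
$$n^{C_1K_0}\exp\{\tfrac34K_0a_n\log n+1-nr^2/8\}.$$
This tends to zero when $r^2$ is a large multiple of $a_n\log n/n$. Theorem 1 transfers the bound to the latent law. ∎

**Proof of Proposition 2.** Assume $w\ne0$, and write $v=\phi_t\cdot V$ with $V(x)=\sum_{j=1}^\ell c_je^{b_jx}$. Here $b_1<\dots<b_\ell$, and the nonzero coefficients $c_j$ change sign at most $M$ times. Let $Z$ be the number of real zeros of $V$, counted with multiplicity. The Descartes–Laguerre rule of signs gives $Z\le\min(M,\ell-1)$.

*Case $Z=\ell-1$.* The argument is the classical positivity of exponential B-splines (see Karlin, 1968). Let $\kappa$ be a compactly supported signed measure whose transform $\int e^{xy}d\kappa(y)$ vanishes at a real point $z$. Put $\Gamma(y)=\int_{(y,\infty)}e^{zr}d\kappa(r)$. Then $\Gamma$ has compact support, and integration by parts gives
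$$\int e^{xy}d\kappa(y)=(x-z)\int e^{xy}e^{-zy}\Gamma(y)\,dy .$$
If $\Gamma$ has alternating signs at $s+1$ points, its increments alternate on the $s+2$ intervals that these points determine. Hence $e^{-zy}\Gamma(y)dy$ has at least one sign change fewer than $\kappa$.

Start from the measure with masses $c_j$ at $b_j$, and remove all $\ell-1$ zeros in this way. The resulting measure has one sign. Thus $V$ is a polynomial of degree $Z\le M$ times the transform of a compactly supported positive measure. Since $\phi_t(x)e^{bx}=e^{tb^2/2}\phi_t(x-tb)$, the assertion holds with a single term.

*Case $Z\le\ell-2$.* By a dimension count, there is a sum $V'=\sum_jc_j'e^{b_jx}$, not proportional to $V$, that vanishes at the zeros of $V$ with at least their multiplicities. Subtract a multiple of $V$ so that the ratios $c_j'/c_j$ take both signs. The function $V'/V$ is real analytic and has the finite limits $c_1'/c_1$ and $c_\ell'/c_\ell$ at $-\infty$ and $+\infty$. Consequently,
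$$\{\theta:\ 1+\theta c_j'/c_j\ge0\text{ for all }j,\ \ 1+\theta V'/V\ge0\text{ on }\mathbb R\}$$
is a compact interval $[\theta_-,\theta_+]$ with $0$ in its interior.

So $V$ is a convex combination of the nonzero sums $V_\pm=V+\theta_\pm V'$. These satisfy $V_\pm V\ge0$, and their coefficients change sign at most $M$ times. At each endpoint, either a coefficient vanishes or $1+\theta V'/V$ has a real zero, since otherwise the endpoint would be interior. Hence each of $V_\pm$ has fewer terms than $V$, or the same number of terms and more zeros.

After finitely many repetitions, $V$ is a sum of functions covered by the first case. Each has the sign of $V$, so their absolute values add to $|V|$. ∎

**Proof of Theorem 3.** Rescale so that $\tau^2+\sigma^2=1$. Then $\tau^2=\vartheta$ and $\lambda=2/\vartheta-1$. Let $h_k$ be the orthonormal Hermite functions, and let $b_k$ solve $b_k*\phi_{1-\vartheta}=h_k$, as in Lemma S6. Put $M=4K-2$.

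*Upper bound.* First let $v=\sum_{k\le M}c_kh_k$, and let $u=\sum_kc_kb_k$ be its deconvolution. If $l$ is the least integer with $k+2l>M$, then $c_k=\int v\,(h_k-h_{k+2l})$. Lemma S5(b) gives
$$|c_k|\le C(M-k+2)(k+1)^{-1/4}\|v\|_1 .$$
Lemma S6 and the inequality $M+1\le(k+1)(M-k+1)$ now give
$$\|u\|_1\le C\frac{\lambda^{M/2}}{\sqrt{M+1}}\sum_{j\ge0}(j+2)^{3/2}\lambda^{-j/2}\,\|v\|_1\le C\frac{\lambda^{M/2}}{\sqrt M}\|v\|_1 . \tag{S6}$$
By translation, (S6) holds for every $v(x)=p(x)\phi_1(x-y)$ with $\deg p\le M$.

Next let $u=\phi_\vartheta*w$ and $v=\phi_1*w$, with $w$ as in Proposition 2. Gaussian convolution is injective, so $u$ is obtained by deconvolving each $p_l\,\phi_1(\cdot-y)$, integrating against $Q_l$ and summing. The triangle inequality gives
$$\|u\|_1\le C\frac{\lambda^{M/2}}{\sqrt M}\sum_l\int\|p_l\,\phi_1(\cdot-y)\|_1\,dQ_l(y)=C\frac{\lambda^{M/2}}{\sqrt M}\|v\|_1 .$$

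Finally let $f,f'\in\mathcal F_{K,\tau}$ and $0<\tau'<\tau$. Then $f-f'=\phi_{\tau'^2}*U$, where $U$ is a combination of $2K$ Gaussian densities and has at most $M$ sign changes. Approximate $U$ by point masses, using fine partitions of large intervals that include its sign changes as endpoints. The approximants have at most $M$ sign changes, and their Gaussian convolutions converge in $L^1$. The preceding bound therefore holds for $f-f'$ with $\tau'$ in place of $\tau$. Now let $\tau'\uparrow\tau$.

*Lower bound.* For even $k$, the integral $\int h_k=\sqrt{2\pi}\,|h_k(0)|$ is positive and decreases with $k$. Choose $\theta\in(0,1)$ so that $v=h_M-\theta h_{M-2}$ has integral zero, and put $u=b_M-\theta b_{M-2}$. Lemmas S5(c), S5(d) and S6 give
$$\|u\|_1\ge c\,\lambda^{M/2}M^{-1/4},\qquad\|v\|_1\le C_0M^{1/4}, \tag{S7}$$
with absolute constants.

The function $u$ is an even polynomial of degree $M$ times $\phi_\vartheta$, and its integral is zero. By the heat equation,
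$$u=\sum_{r=1}^{2K-1}e_r\,\partial_t^r\phi_t\big|_{t=\vartheta},\qquad e_{2K-1}\ne0 .$$
Replace each derivative by a forward difference quotient with step $s$. This gives
$$u_s=\sum_{j=0}^{2K-1}a_j(s)\,\phi_{\vartheta+js},\qquad\sum_ja_j(s)=0,$$
and $u_s\to u$ in $L^1$ as $s\downarrow0$. For small $s$ the highest difference dominates, so the $a_j(s)$ alternate in sign. Thus $u_s=Z_s(f_s-f_s')$ with $f_s,f_s'\in\mathcal F_{K,\tau}$, where $Z_s$ is the sum of the positive coefficients. It follows that $\Lambda_K\ge\|u\|_1/\|v\|_1$, and (S7) completes the proof. ∎

**Proof of Theorem 4.** Two observed densities $g,g'$ from the model cross at most $4K-2$ times. Hence $\|g-g'\|_1=2\sup_{A\in\mathcal A}|\int_A(g-g')|$, where $\mathcal A$ is the class of unions of at most $2K$ intervals. This class has VC dimension $4K$. The minimum-distance estimator over $\mathcal F_{K,\tau}$ based on $\mathcal A$ therefore has observed risk at most $C\sqrt{K/n}$. Multiplying by $\Lambda_K$ proves the upper bound.

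For the lower bound, keep the scaling of the preceding proof. Use its construction with $K-1$ in place of $K$, so that $M=4K-6$. Consider the two latent densities
$$\tfrac12f_s+\tfrac12\phi_{K-1+\vartheta},\qquad\tfrac12f_s'+\tfrac12\phi_{K-1+\vartheta}.$$
Both lie in $\mathcal F_{K,\tau}$, and both observed densities are at least $\phi_K/2$. With $v_s=u_s*\phi_{1-\vartheta}$, the observed chi-square divergence is at most $(2Z_s^2)^{-1}\int v_s^2/\phi_K$. Dominated convergence and Lemma S5(d) give
$$\lim_{s\downarrow0}\int v_s^2/\phi_K=\int v^2/\phi_K\le C_0\sqrt K,$$
with $C_0$ absolute.

The quantity $Z_s$ is continuous and tends to infinity as $s\downarrow0$. For large $n$, choose $s=s_n\to0$ with $Z_s^2=4C_0n\sqrt K$. The divergence is then eventually at most $1/(4n)$. Le Cam's two-point inequality and (S7) give
$$R_n(K)\ge\frac{\|u_s\|_1}{8Z_s}\ge c\,\frac{\lambda^{2K-3}}{\sqrt{Kn}}$$
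for all large $n$. ∎

## S2. Technical bounds in arbitrary dimension

### S2.1. Sums of quadratic exponentials

For complex parameters, write
$$\mathcal E(s)=\sum_{j=1}^ma_je^{\alpha_js+\beta_js^2}=\sum_{r\ge0}e_rs^r,\qquad\rho=\max_j(|\alpha_j|+|\beta_j|).$$
Let $\mathcal E_S$ be the partial sum over $j\in S$. The use of the Hilbert basis theorem for mixture moments goes back to Belkin and Sinha (2010). Liu and Moitra (2022) derive explicit recurrences for these coefficients.

**Lemma S1.** *There is an integer $N=N(m)$ such that $J(\mathcal E)=(\sum_{r<N}|e_r|^2)^{1/2}$ has the following properties.*

*(a) $|\mathcal E(1)|\le e^{C(1+\rho)}J(\mathcal E)$.*

*(b) If $\rho\le R$ and $|\alpha_i-\alpha_j|+|\beta_i-\beta_j|\ge\eta>0$ for all $i\in S$, $j\notin S$, then $J(\mathcal E_S)\le C_{R,\eta}J(\mathcal E)$.*

*Proof.* We have $e_r=\sum_ja_jw_r(\alpha_j,\beta_j)$ for polynomials $w_r$. The vectors $(w_r(\alpha_j,\beta_j))_{j\le m}$, $r\ge0$, generate a submodule of $\mathbb C[\alpha,\beta]^m$. By the Hilbert basis theorem, those with $r<N$ generate it for some $N$. So each $e_r$ is a combination of $e_0,\dots,e_{N-1}$ with coefficients that are polynomials in $(\alpha,\beta)$. If $|\alpha_j|\le L$ and $|\beta_j|\le L^2$ for all $j$, applying this to $\mathcal E(s/L)$ gives
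$$|e_r|\le C_r\sum_{i<N}L^{r-i}|e_i| . \tag{$*$}$$

For (a), take $L=1+2\rho$. The translates $\mathcal E(s_0+\cdot)$, $0\le s_0\le1$, have parameters $(\alpha_j+2\beta_js_0,\beta_j)$, so $(*)$ applies to them with $r=N$. The vector $y=(L^{-i}\mathcal E^{(i)})_{i<N}$ therefore satisfies $|y'|\le CL|y|$ on $[0,1]$. Gronwall's inequality proves (a).

Suppose that (b) fails. Then there is a sequence of admissible sums with $J(\mathcal E)/J(\mathcal E_S)\to0$. Pass to a subsequence along which the exponents converge, and group the terms by their distinct limiting exponents $q_A(s)$. Each group $A$ lies in $S$ or in its complement. Normalize so that $\max_AJ(\mathcal E_A)=1$. Then $J(\mathcal E)\to0$, and by $(*)$ every Taylor coefficient of $\mathcal E$ tends to zero.

The sum $e^{-q_A}\mathcal E_A$ has exponents tending to zero, and its first $N$ coefficients are bounded. By $(*)$ with $L\to0$, a further subsequence converges coefficientwise to a polynomial $p_A$. The normalization ensures that some $p_A\ne0$. Thus $\sum_Ap_Ae^{q_A}=0$. This is impossible, because exponentials of distinct polynomials without constant term are linearly independent over the polynomials. ∎

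### S2.2. Components at bounded distance

We record two properties of $\delta$. First, suppose that $|\mu|\le T$ and $T^{-1}I\preceq\Sigma\preceq TI$ for two Gaussian laws. Their matrices $B_\gamma$ then have spectra in a compact subset of $(0,\infty)$ that depends only on $T$. Hence
$$\delta(\gamma,\gamma')\asymp_T\|B_\gamma-B_{\gamma'}\|_F\asymp_T|\mu-\mu'|+\|\Sigma-\Sigma'\|_F . \tag{$**$}$$
Second, $w^\top\Sigma w=\min_c(w,c)^\top B_\gamma(w,c)$, and so
$$\delta(\gamma,\gamma')\le R\quad\Longrightarrow\quad e^{-R}\Sigma\preceq\Sigma'\preceq e^R\Sigma . \tag{S8}$$
On the $\delta$-ball of radius $R$ about $G_1$ we also have $|\mu|^2\le e^R$, so $(**)$ applies there with $T=e^R$.

We use two dimension-free facts about a polynomial $F$ of degree at most $k$ in a Gaussian vector.

- Hypercontractivity gives $\|F\|_p\le C_kp^{k/2}\|F\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5).
- If $k\le2$ and $F\ne0$, then $\Pr(|F|\le t\|F\|_2)\le C\sqrt t$ (Carbery and Wright, 2001).

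Both extend to complex-valued $F$ by taking real and imaginary parts.

**Lemma S2.** *Let $u=\sum_{j\le m}a_j\gamma_j$, with $\delta(\gamma_j,\gamma)\le R$ for all $j$.*

*(a) $C_R^{-1}\|P\|_\gamma\le\|P\|_{\gamma_j}\le C_R\|P\|_\gamma$ whenever $\deg P<N$.*

*(b) If $\delta(\gamma_i,\gamma_j)\ge\eta>0$ for $i\in S$, $j\notin S$, then $\mathcal J_\gamma(u_S)\le C_{R,\eta}\mathcal J_\gamma(u)$.*

*(c) $\int|F|\,d|u|\le C_R\,\mathcal J_\gamma(u)\max_j\|F\|_{\gamma_j}$ for every measurable $F$.*

*Proof.* By affine invariance, take $\gamma=G_1$ and $\gamma_j=\mathcal N(\mu_j,I+A_j)$. Let $\xi$ be a standard complex Gaussian vector, and define
$$\mathcal E_\xi(s)=\int e^{s\xi^\top x-s^2\xi^\top\xi/2}\,du(x)=\sum_k\frac{(s\xi)^k}{k!}\int H_k\,du .$$
This is a sum as in Lemma S1, with $\alpha_j=\mu_j^\top\xi$ and $\beta_j=\xi^\top A_j\xi/2$. We have $\mathbb E|\alpha_j|^2=|\mu_j|^2$ and $\mathbb E|\beta_j|^2=\|A_j\|_F^2/2$, and likewise for differences. The systems $\xi^k/\sqrt{k!}$ and $H_k/\sqrt{k!}$ are orthonormal. Therefore
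$$\mathcal J_\gamma(u)^2=\mathbb EJ(\mathcal E_\xi)^2,\qquad\|du/d\gamma\|_\gamma^2=\mathbb E|\mathcal E_\xi(1)|^2,$$
the second identity holding when all $\|A_j\|_F<1$. Hypercontractivity gives $\mathbb EJ(\mathcal E_\xi)^4\le C\mathcal J_\gamma(u)^4$.

Suppose first that $R\le r_0$, for a small constant $r_0=r_0(m)$. Then $\|\rho\|_p\le Cpr_0$, so any prescribed exponential moment of $\rho$ is bounded when $r_0$ is small enough. Lemma S1(a) and the Cauchy–Schwarz inequality give
$$\|du/d\gamma\|_\gamma\le C\mathcal J_\gamma(u),\qquad\|d\gamma_j/d\gamma\|_\gamma^2\le\mathbb Ee^{2\rho}\le C . \tag{S9}$$

(a) If $R\le r_0$, then $\|P\|_{\gamma_j}^2\le\|P\|_{L^4(\gamma)}^2\|d\gamma_j/d\gamma\|_\gamma\le C\|P\|_\gamma^2$. In general, $(**)$ divides the path $\mathcal N(t\mu_j,I+tA_j)$, $0\le t\le1$, into at most $C_R$ steps of $\delta$-length at most $r_0$. Iterate the bound along these steps in both directions.

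(b) Fix $\zeta>0$. By $(**)$, Markov's inequality and the Carbery–Wright bound, the hypotheses of Lemma S1(b) hold on an event $\Omega$ of probability at least $1-\zeta$. Their constants depend only on $(m,R,\eta,\zeta)$. The fourth-moment bound gives
$$\mathcal J_\gamma(u_S)^2\le\mathbb E\{J(\mathcal E_{\xi,S})^2\mathbf 1_\Omega\}+C\sqrt\zeta\,\mathcal J_\gamma(u_S)^2 .$$
Choose $\zeta$ with $C\sqrt\zeta\le1/2$, and apply Lemma S1(b) on $\Omega$.

(c) Let $S$ be an $(r_0/m)$-cluster and let $j\in S$. Apply (S9) to $u_S$ with reference law $\gamma_j$, and then use (a) and (b):
$$\int|F|\,d|u_S|\le C\|F\|_{\gamma_j}\mathcal J_{\gamma_j}(u_S)\le C_R\|F\|_{\gamma_j}\mathcal J_\gamma(u).$$
Sum over the clusters. ∎

### S2.3. Polynomials under measurement error

In this subsection $\nu$ has Poincaré constant at most one, and all Gaussian laws have covariance at least $I$. The first lemma iterates an inequality over derivatives, as in Adamczak and Wolff (2015).

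**Lemma S3.** *If $\deg P\le k$, then $\|T_\nu P\|_{L^4(\gamma*\nu)}\le C_k\|P\|_\gamma$.*

*Proof.* Standardizing $\gamma$ contracts the error, so we may take $\gamma=G_1$. Then $\gamma*\nu$ has Poincaré constant at most two. For a centered vector-valued polynomial $F$, apply the Poincaré inequality to $|F|^2$ and to the coordinates of $F$:
$$\|F\|_4^4\le8\|F\|_4^2\|\nabla F\|_4^2+4\|\nabla F\|_4^4 .$$
Hence $\|F\|_4\le3\|\nabla F\|_4$. Iterating over the derivatives of $Q=T_\nu P$ gives
$$\|Q\|_4\le\sum_{r\le k}3^r\Big|\int\nabla^rQ\,d(\gamma*\nu)\Big|=\sum_{r\le k}3^r\Big|\int\nabla^rP\,d\gamma\Big| .$$
The Hermite expansion gives $\|P\|_\gamma^2=\sum_r|\int\nabla^rP\,d\gamma|^2/r!$, which completes the proof. ∎

The next proof distinguishes separation in mean, in Frobenius norm and in spectrum. This division is familiar from robust clustering (Bakshi and Kothari, 2020).

**Lemma S4.** *For every $\zeta>0$ there is $R^*(\zeta)$ with the following property. If $\delta(\gamma,\gamma')>R^*(\zeta)$, then some polynomial $q$ of degree at most two satisfies, for every $\nu$,*
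$$(\gamma*\nu)\{T_\nu q>0\}\le\zeta,\qquad(\gamma'*\nu)\{T_\nu q\le0\}\le\zeta .$$

*Proof.* Fix a large $t=t(\zeta)$. Suppose that a polynomial of degree at most two has standard deviation at most one under both laws, and that its two means differ by at least $2t$. Center it at the midpoint of the means and choose its sign. Lemma S3 and Chebyshev's inequality then bound both error probabilities by $C/t^2\le\zeta$.

To look for such a polynomial, use coordinates in which $\mu=0$ and $\Sigma+\Sigma'=I$. If $|\mu'|\ge2t$, a linear function works. Otherwise, when $\Sigma'\ne\Sigma$, put $D=(\Sigma'-\Sigma)/\|\Sigma'-\Sigma\|_F$. The polynomial $x^\top Dx$ has standard deviation at most $2+4t$ under both laws, and its means differ by at least $\|\Sigma'-\Sigma\|_F-4t^2$. A multiple of it works unless $\|\Sigma'-\Sigma\|_F\le C_t$.

In the remaining case, $|\mu'|$ and $\|\Sigma'-\Sigma\|_F$ are bounded in terms of $t$. By $(**)$, a large value of $\delta$ forces a small eigenvalue of $\Sigma$ or $\Sigma'$. Thus, for any prescribed $s$, a large enough $R^*$ gives a direction in which the two variances have ratio at least $s^2$.

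Return to the original coordinates. After interchanging the laws and changing the sign of $q$ if necessary, there is $w$ with $w^\top\Sigma w=1$ and $w^\top\Sigma'w\ge s^2$. Then $\operatorname{Var}(w^\top\varepsilon)\le|w|^2\le1$. For $q(x)=\{w^\top(x-\mu)\}^2-t^2$,
$$T_\nu q(y)=\{w^\top(y-\mu-\mathbb E\varepsilon)\}^2-\operatorname{Var}(w^\top\varepsilon)-t^2 .$$
The first error probability is at most $2/t^2$. Conditioning on $\varepsilon$ bounds the second by $\sqrt{1+t^2}/s$. The boundary $\{T_\nu q=0\}$ is null under both laws. Taking $s$ large completes the proof. ∎

## S3. Hermite-function bounds

The orthonormal Hermite functions are defined by
$$\sum_kh_k(x)\frac{(\sqrt2z)^k}{\sqrt{k!}}=\pi^{-1/4}e^{z^2-(x-2z)^2/2}. \tag{S10}$$
We use the following classical facts (Szegő, 1975, Chapters 5 and 8):

- $|h_k|\le1$ and $h_k''=(x^2-2k-1)h_k$.
- $xh_k=\sqrt{k/2}\,h_{k-1}+\sqrt{(k+1)/2}\,h_{k+1}$ and $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$.
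- Uniformly on $[-1,1]$, $h_k(x)=\pi^{-1/2}(2/k)^{1/4}\{\cos(\sqrt{2k+1}\,x-k\pi/2)+o(1)\}$.

**Lemma S5.** *With absolute constants:*

*(a) $|h_k(x)|\le C(k+1)^{-1/4}$ when $x^2\le k$.*

*(b) $\|h_k-h_{k+2}\|_\infty\le C(k+1)^{-1/4}$.*

*(c) $\int_{-1}^1|h_k-\theta h_{k-2}|\ge ck^{-1/4}$ for $k\ge2$ and $0\le\theta\le1$.*

*(d) If $K\ge2$ and $k<4K$, then $\int h_k^2/\phi_K\le C\sqrt K$. In particular, $\|h_k\|_1\le C(k+1)^{1/4}$.*

*Proof.* The function $F=h_k'^2+(2k+1-x^2)h_k^2$ has derivative $-2xh_k^2$. Hence $F\le F(0)\le C\sqrt{k+1}$. This proves (a), and it gives $|h_k'|\le C(k+1)^{1/4}$ for $x^2\le2k+1$. Outside that interval $|h_k|$ is convex and decays, so the bound on $h_k'$ holds everywhere. Part (b) follows from
$$h_k-h_{k+2}=\sqrt{\tfrac2{k+1}}\,h_{k+1}'+\Big(\sqrt{\tfrac{k+2}{k+1}}-1\Big)h_{k+2}.$$

The asymptotic formula gives $h_{k-2}=-h_k+o(k^{-1/4})$ on $[-1,1]$, and it proves (c) for large $k$. Linear independence and compactness in $\theta$ cover the remaining $k$.

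For (d), the recurrence gives $\int x^{2r}h_k^2\le2^r(k+r)!/k!$. Therefore
$$\int h_k^2\,e^{x^2/(2K)}dx\le\sum_r\binom{k+r}rK^{-r}=(1-1/K)^{-k-1}\le256 .$$
The $L^1$ bound follows from $\|h_k\|_1^2\le\int h_k^2/\phi_K$ with $K=k+2$. ∎

**Lemma S6.** *Let $0<\vartheta<1$, $\lambda=2/\vartheta-1$ and $y=x/(\vartheta\sqrt\lambda)$. The function*
$$b_k(x)=\vartheta^{-1/2}\lambda^{k/2}h_k(y)\,e^{-(1-\vartheta)y^2/2}$$
*satisfies $b_k*\phi_{1-\vartheta}=h_k$. For every finite sum,*
$$\Big\|\sum_kc_kb_k\Big\|_1=\sqrt{2-\vartheta}\int\Big|\sum_kc_k\lambda^{k/2}h_k(y)\Big|\,e^{-(1-\vartheta)y^2/2}\,dy .$$
*Moreover, $\|b_k\|_1\le C\lambda^{k/2}(k+1)^{-1/4}$, where $C$ depends only on a positive lower bound for $1-\vartheta$.*

*Proof.* The right side of (S10) is the convolution of $\phi_{1-\vartheta}$ with
$$\pi^{-1/4}\vartheta^{-1/2}e^{z^2-(x-2z)^2/(2\vartheta)}=\vartheta^{-1/2}e^{-(1-\vartheta)y^2/2}\cdot\pi^{-1/4}e^{\lambda z^2-(y-2\sqrt\lambda z)^2/2}.$$
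The last factor is (S10) evaluated at $(y,\sqrt\lambda z)$. Comparing powers of $z$ proves the first claim. The second is a change of variables, using $\vartheta\lambda=2-\vartheta$. For the third, use Lemma S5(a) on $y^2\le k$ and $|h_k|\le1$ elsewhere. ∎

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.

Bakshi, A. and Kothari, P. (2020). Outlier-robust clustering of non-spherical mixtures. Preprint.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

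Bovy, J., Hogg, D. and Roweis, S. (2011). Extreme deconvolution. *Ann. Appl. Stat.* 5.

Calvo, M. and Oller, J. (1990). A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Anal.* 35.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Carroll, R. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14.

Di Marzio, M., Fensore, S., Passamonti, C. and Pulcini, S. (2026). Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

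Erdélyi, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.* 38.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *STOC*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalai, A., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. *COLT*; arXiv:2104.09665.

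Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

arXiv:2612.31705. Sharp Gaussian approximation on the line.

arXiv:2612.46005. Separation-dependent minimax rates for finite location-scale Gaussian mixtures.

arXiv:2612.49006. Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.
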